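# How Fast Independently Trained Deep Networks Become Rotations of One Another

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks trained from different random initializations often learn nearly the same hidden representation, up to a rotation. Rates for this convergence are known for models whose neurons are sampled independently, a property that training does not preserve. We determine the worst-case rate for trained networks. Consider a network of any fixed depth with a smooth activation, trained for a fixed number of gradient steps in the feature-learning ($\mu$P) scaling. We show that the squared Procrustes distance between a layer of width $n$ and its infinite-width limit is at most $1/n+\sum_j\min(\lambda_j,1/n)$, up to logarithmic factors, where the $\lambda_j$ are the eigenvalues of the limiting kernel. The constants do not depend on the input dimension or on any condition number, and the dataset may be exponentially larger than the width. If backpropagated values are clipped, the logarithms disappear and the bound is also uniform in the step size. For spectra $\lambda_j\le j^{-\alpha}$ the rate is $n^{-(1-1/\alpha)}$, and we prove that this exponent is optimal.

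## 1 Introduction

Many experiments suggest that what a wide network learns depends little on its random initialization. Li et al. [15] called this *convergent learning*, and Kornblith et al. [14] found that the agreement between runs grows with width. Vyas et al. [19] observed that learned kernels are consistent across widths even when the dataset is far larger than the width. Guth et al. [11] reported a stronger, geometric form of agreement: after a rotation, the hidden activations of trained networks approach a common limit. The error left after the best rotation is the *Procrustes distance* [20].

How wide must two trained networks be before one is a rotation of the other? Existing theory answers parts of this question. Guth et al. prove a rate for their *rainbow* model, in which the neurons of a layer are conditionally independent by assumption. For kernel eigenvalues of order $j^{-\alpha}$, their exponent for the squared distance is no larger than $(\alpha-1)/(2\alpha-1)$. For trained networks their evidence is numerical. The same geometry has also been used to study networks at initialization [3].

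For trained networks, Yang and Hu [21] show that the kernels converge when the training problem is fixed and the width grows. Quantitative results exist for fixed tensor programs [22], Gaussian first-order methods [18], deep linear networks [8] and residual networks [7]. Recent work couples finite networks to their limit uniformly on a fixed compact set of inputs [23], and finite-width corrections have been derived by field-theoretic methods [5]. However, the bounds in [18] depend on a condition number, and those in [7] grow super-exponentially with the number of samples. Dimension-free bounds are known for one hidden layer [16].

There is a second obstacle, which would remain even with ideal entrywise bounds on the kernels. Closeness of kernels in Frobenius norm says that linear decoders agree on average. It implies a small Procrustes distance only up to a dimension factor and a square root [13].

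We overcome both obstacles and obtain the optimal worst-case rate. To our knowledge, this is the first Procrustes rate for trained deep nonlinear networks that is uniform in the data. The proof has two main parts. The first shows that a representation concentrates in Procrustes distance whenever its response to each input is a Lipschitz function of the initialization. The second compares widths by deforming one training run into two independent runs of half the width. This deformation adapts the interpolation of Guerra and Toninelli [10] from spin glass theory.

## 2 Theoretical Framework for Comparing Trained Networks

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\odot$ is the entrywise product.

### 2.1 Networks and training

Inputs lie in the unit ball of $\mathbb R^d$, with $d$ arbitrary. A network with $L$ hidden layers of width $n$ computes

$$z^1=Ux,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad f=\tfrac1n\langle a,h^L\rangle .$$

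We assume that $\sigma\in C^3$ has bounded first, second and third derivatives. Examples are tanh, GELU and softplus. Let $r=r(f,y)$ be the derivative of the loss in $f$. We assume that $r(\cdot,y)\in C^2$ and that $|r(0,y)|,|\partial_fr|,|\partial_f^2r|\le1$. This covers the logistic loss, and the square loss with $|y|\le1$. The backward pass is

$$g^L=ra,\qquad \delta^\ell=\sigma'(z^\ell)\odot\phi(g^\ell),\qquad g^{\ell-1}=(W^\ell)^\top\delta^\ell .$$

Step $t\in\{0,\dots,T-1\}$ uses a finite batch of examples $(x_\beta,y_\beta)$ with weights $w_\beta>0$. These weights sum to the learning rate $\eta_t$, and $\sum_t\eta_t\le\tau$. The parameters $\theta=(U,(W^\ell)_\ell,a)$ follow

$$\theta_{t+1}=\theta_t-\sum_{\beta\text{ in step }t}w_\beta\Big(\delta^1_\beta x_\beta^\top,\ \big(\tfrac1n\delta^\ell_\beta(h_\beta^{\ell-1})^\top\big)_\ell,\ r_\beta h^L_\beta\Big).\tag{1}$$

The entries of $U_0$, $\sqrt n\,W_0^\ell$ and $a_0$ are independent standard Gaussians, which we collect in a *seed* $G$. This is the $\mu$P scaling [21], in which every layer learns features. We consider two algorithms.

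**Plain SGD.** Here $\phi$ is the identity.

**Clipped SGD.** Backpropagated values are clipped at a level $B\ge1$, in the spirit of [9]. That is, $\phi(u)=B\phi_1(u/B)$, where $\phi_1$ is a fixed smooth odd function with $0\le\phi_1'\le1$ that equals $u$ on $[0,1]$ and is constant on $[2,\infty)$.

### 2.2 Quantifying differences between runs

Fix a layer and $M$ *probe* inputs $x_1,\dots,x_M$, which may or may not be training inputs. Let $h_\mu\in\mathbb R^n$ be the response of that layer to $x_\mu$ after training. The representation is the matrix $X\in\mathbb R^{M\times n}$ with rows $h_\mu/\sqrt{Mn}$, and its kernel is $K_n=XX^\top$.

The Procrustes distance between $X$ and $Y$ is $\min_O\|X-YO\|_F$ over orthogonal $O$, after padding with zero columns. It equals the Bures distance between the kernels [4, 12], so we write it as $\mathcal P(K,K')$. It is a metric, and its square is convex in each argument [4]. The Powers–Størmer inequality [17] bounds it by the nuclear norm (see [13]):

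$$\mathcal P(K,K')^2\le\|K-K'\|_*.\tag{2}$$

We use the master theorem of Yang and Hu [21] only to identify the limit. It concerns a fixed finite program that starts from vectors with i.i.d. jointly Gaussian coordinates. The program may multiply by matrices with i.i.d. $\mathcal N(0,1/n)$ entries or their transposes, apply pseudo-Lipschitz coordinatewise maps, and take coordinate averages. The theorem states that every such average converges almost surely to a constant. Both algorithms are programs of this kind. Hence, for fixed examples and probes, $K_n$ converges to a deterministic matrix $K_\infty$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.

Our bounds hold at every width $n\ge3$ for which the total number of distinct training and probe inputs is at most $e^n$. Let $\Omega_n$ be the event that

$$\|W_0^\ell\|\le10\ \text{ for all }\ell,\qquad |a_0|\le10\sqrt n,\qquad |U_0x|\le10\sqrt n\ \text{ for all these inputs }x .$$

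By Gaussian concentration, $\mathbb P(\Omega_n)\ge1-(L+1)e^{-n}$. We write $\mathbb E_*$ for expectation conditional on this event, for each network involved.

**Proposition 1 (upper bound).** *For every $k\ge0$,*

$$\mathbb E_*\,\mathcal P(K_n,K_\infty)^2\le8\sum_{j>k}\lambda_j+\Gamma\,\frac{k+1}{n}.\tag{3}$$

*For plain SGD, $\Gamma=C(\log n)^C$, where $C$ depends only on $(L,\sigma,\tau,T)$. For clipped SGD, $\Gamma$ depends only on $(L,\sigma,\tau,B)$.*

**Proposition 2 (lower bound).** *There is an activation satisfying our assumptions, and a constant $c>0$, such that the following holds for all large $n$ and all $1\le k\le n$. For any training examples, after enlarging $d$, there are $k$ probes for which the first layer has $\lambda_1\le1$ and $\lambda_j\le1/n$ for $j\ge2$, and*

$$\mathbb E_*\,\mathcal P(K_n,K_\infty)^2\ge\frac{c\,k}{n(\log n)^{14}} .$$

*The same bound holds between two runs with independent seeds.*

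We prove Proposition 1 in Section 4 and Proposition 2 in Appendix A.5.

## 3 Interpretations of the Bound

Define

$$\rho_n=\frac1n+\sum_j\min\Big(\lambda_j,\frac1n\Big).$$

In (3), take $k$ to be the number of eigenvalues above $1/n$. The triangle inequality then gives the following, after enlarging $\Gamma$ by a constant factor.

**Corollary 1.** *Two runs with independent seeds and the same examples satisfy $\mathbb E_*\mathcal P(K_n,K_n')^2\le\Gamma\rho_n$. The same bound holds for $\mathbb E_*\mathcal P(K_n,K_\infty)^2$.*

**Power-law spectra.** If $\lambda_j\le j^{-\alpha}$ with $\alpha>1$, then $\rho_n\le C_\alpha n^{-(1-1/\alpha)}$. With $k=\lfloor n^{1/\alpha}\rfloor$, the probes of Proposition 2 satisfy $\lambda_j\le j^{-\alpha}$. The worst-case squared distance over this class is therefore $n^{-(1-1/\alpha)}$, up to logarithms. The table compares our rates with what (2) and truncation would give from an ideal estimate $\|K_n-K_\infty\|_F\lesssim n^{-1/2}$.

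| Spectrum of $K_\infty$ | Through the Frobenius norm | Propositions 1 and 2 |
|---|---|---|
| rank $k\le n$ | $\sqrt{k/n}$ | $k/n$ |
| $\lambda_j\le j^{-\alpha}$ | $n^{-(\alpha-1)/(2\alpha-1)}$ | $n^{-(\alpha-1)/\alpha}$ |

**The width that is needed.** Let $k(\epsilon)$ be the least $k$ with $\sum_{j>k}\lambda_j\le\epsilon$. Since $K_n$ has rank at most $n$, the Eckart–Young theorem gives $\mathcal P(K_n,K_\infty)^2\ge\sum_{j>n}\lambda_j$. So on every problem, squared error $\epsilon$ requires $n\ge k(\epsilon)$. By (3), it suffices that $n\ge2\Gamma\,(k(\epsilon/16)+1)/\epsilon$. The required width is thus governed by the number of principal components of the learned representation.

**Decoders.** The sum in $\rho_n$ is within a factor of two of $\frac1n\operatorname{Tr}[K_\infty(K_\infty+I/n)^{-1}]$. This is the number of degrees of freedom per neuron of a ridge decoder with penalty $1/n$. When it is small, one rotation transfers every Lipschitz decoder from one run to the other, with small mean squared error on the probes.

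**Independent minibatches.** Suppose that each run draws its own examples i.i.d. from a common training set, all of whose inputs are counted in $\Omega_n$. Then the bound between runs becomes $\Gamma\big(\mathbb E\rho_n+\sum_\beta w_\beta^2\big)$, as we show in Appendix A.4. For equally weighted batches of size $b_t$, the new term is $\sum_t\eta_t^2/b_t$.

## 4 Relating the Shape of a Trained Network to Its Limit

Fix a deterministic orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^M$, and put $\mathcal R(K)=(\operatorname{Tr}(I-\Pi)K)^{1/2}$. Applying $\Pi$ and $I-\Pi$ to factors of the kernels shows that $\mathcal P(K,\Pi K\Pi)\le\mathcal R(K)$. It also shows that $\mathcal R$ and $K\mapsto\Pi K\Pi$ are 1-Lipschitz for $\mathcal P$.

The event $\Omega_n$ is a convex set of seeds. A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. It also satisfies $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/2}$ for 1-Lipschitz $F$ [2, 6].

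**Proposition 3 (concentration).** *Suppose that each $h_\mu\in\mathbb R^n$ is a $\Lambda$-Lipschitz function of the seed on $\Omega_n$. Then $\bar K_n=\mathbb E_*K_n$ satisfies*

$$\mathbb E_*\,\mathcal P(\Pi K_n\Pi,\Pi\bar K_n\Pi)^2\le4\Lambda^2k/n .$$

No independence between neurons is assumed. The gain comes from the fact that, to first order, most perturbations of a representation only rotate it.

*Proof.* View $Y=\Pi X$ as a $k\times n$ matrix, and let $H=(YY^\top+\gamma I)^{1/2}$ with $\gamma>0$. Write a singular value decomposition $Y=\sum_{i\le k}s_iu_iv_i^\top$, where $(u_i)$ is an orthonormal basis and $v_i=0$ when $s_i=0$. For a perturbation $\dot Y$, put $b_{ij}=u_i^\top\dot Yv_j$. Differentiating $H^2=YY^\top+\gamma I$ gives

$$u_i^\top\dot Hu_j=\frac{s_jb_{ij}+s_ib_{ji}}{\sqrt{s_i^2+\gamma}+\sqrt{s_j^2+\gamma}} .$$

The square of this entry is at most $b_{ij}^2+b_{ji}^2$. Hence $\|\dot H\|_F^2\le2\|\dot YQ\|_F^2$, where $Q$ projects onto the row space of $Y$. This is an infinitesimal form of the Araki–Yamagami inequality [1]. Summing over the coordinates $G_q$ of the seed, and using $\operatorname{rank}Q\le k$,

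$$\sum_q\|\partial_qH\|_F^2\le2\sum_q\|(\partial_qX)Q\|_F^2=\frac2{Mn}\sum_\mu\|Q\,D_Gh_\mu\|_F^2\le\frac{2\Lambda^2k}{n}.$$

Apply the Poincaré inequality to each entry of $H$ and let $\gamma\to0$. For $H=(YY^\top)^{1/2}$ we obtain $v:=\mathbb E_*\|H-\mathbb E_*H\|_F^2\le2\Lambda^2k/n$.

Now $\mathbb E_*H^2=(\mathbb E_*H)^2+V$, where $V=\mathbb E_*(H-\mathbb E_*H)^2$ has trace $v$. The matrices $[H,\,0]$ and $[\mathbb E_*H,\,V^{1/2}]$ are factors of the two kernels being compared. Their expected squared distance is $2v$. ∎

It remains to show that trained networks are Lipschitz in the seed, and that $\bar K_n$ is close to $K_\infty$. We first do this for clipped runs, allowing a different clipping level in $[1,B]$ at each step and layer.

From now on, $\Lambda$ denotes a quantity, which may change from line to line, that obeys two bounds:

- $\Lambda\le CB^C$, where $C$ depends only on $(L,\sigma,\tau,T)$;
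- $\Lambda\le C'$, where $C'$ depends only on $(L,\sigma,\tau,B)$.

Such quantities are closed under sums and products. They are also closed under

$$\Lambda\mapsto\prod_t(1+\eta_t\Lambda)\le\min\{(1+\tau\Lambda)^T,\ e^{\tau\Lambda}\}.\tag{4}$$

**Proposition 4 (doubling the width).** *In a clipped run, each $h_\mu$ is $\Lambda$-Lipschitz in the seed on $\Omega_n$, and*

$$\mathcal P(\Pi\bar K_n\Pi,\Pi\bar K_{2n}\Pi)+|\mathcal R(\bar K_n)-\mathcal R(\bar K_{2n})|\le\Lambda\sqrt{(k+1)/n}.$$

**Proposition 5 (removing the clipping).** *Given $n$, there are clipping levels at most $C(\log n)^C$, independent of the data, with the following property. At every width $N\ge n$, the plain and clipped representations with the same seed satisfy $\mathbb E_*\|X-\tilde X\|_F^2\le C/n$. Here $C$ depends only on $(L,\sigma,\tau,T)$.*

Proposition 4 is proved in Appendices A.1–A.3, and Proposition 5 in Appendix A.4.

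*Proof of Proposition 1.* For plain SGD, fix the levels given by Proposition 5, and let $\tilde K_N$ be the clipped kernel at width $N$. For clipped SGD, let $\tilde K_N=K_N$. Put $\bar K_N=\mathbb E_*\tilde K_N$.

Let $N=2^jn\to\infty$, keeping the examples, probes and clipping levels fixed. Then

$$\mathcal P(\bar K_N,K_\infty)\le\mathcal P(\bar K_N,\tilde K_N)+\mathcal P(\tilde K_N,K_N)+\mathcal P(K_N,K_\infty).$$

The first term tends to zero in probability by Proposition 3 with $\Pi=I$. The third does so by the master theorem. The second has conditional mean square at most $C/n$. Since the left side is deterministic, $\limsup_N\mathcal P(\bar K_N,K_\infty)\le\Lambda/\sqrt n$.

We may assume $k\le M$. Let $\Pi$ project onto the top $k$ eigenvectors of $K_\infty$. Summing Proposition 4 over the widths $n,2n,4n,\dots$ gives a geometric series, so

$$\mathcal P(\Pi\bar K_n\Pi,\Pi K_\infty\Pi)+|\mathcal R(\bar K_n)-\mathcal R(K_\infty)|\le\Lambda\sqrt{(k+1)/n}.$$

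Now apply the triangle inequality along

$$K_n,\quad\tilde K_n,\quad\Pi\tilde K_n\Pi,\quad\Pi\bar K_n\Pi,\quad\Pi K_\infty\Pi,\quad K_\infty .$$

Using Proposition 3 and the identity $\mathbb E_*\mathcal R(\tilde K_n)^2=\mathcal R(\bar K_n)^2$, we get

$$\big(\mathbb E_*\mathcal P(K_n,K_\infty)^2\big)^{1/2}\le2\mathcal R(K_\infty)+\Lambda\sqrt{(k+1)/n}.$$

Squaring gives (3). The two bounds on $\Lambda$ give the two forms of $\Gamma$. ∎

## 5 Discussion

Trained deep networks converge to a common shape at a rate controlled by the spectrum of what they learn. The dependence between neurons that training creates does not worsen the worst-case exponent. Neither does a dataset much larger than the width.

The result has several limits. It needs a smooth activation, so it does not cover ReLU. For plain SGD the constants grow quickly with the number of steps, and we obtain uniformity in the step size only with clipping. Our lower bound is a worst-case statement: it uses one particular activation, and probes on which few neurons respond. For a given problem the squared distance lies between $\sum_{j>n}\lambda_j$ and $\Gamma\rho_n$, and locating it more precisely would need information beyond the spectrum. Finally, Proposition 3 makes no reference to the architecture or the optimizer, so it may be useful for attention layers and adaptive methods.

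## A Appendix

### A.1 An interpolating network and its derivatives

Let $N=2n$. Let $\varepsilon\in\{\pm1\}^N$ equal $+1$ on the first half of the coordinates and $-1$ on the second. For $s\in[0,1]$, define the matrix

$$S_{ij}=(1+s\varepsilon_i\varepsilon_j)/N .$$

We modify the clipped network of width $N$ in three ways.

- The initial weights are $(W_0^\ell)_{ij}=\sqrt{S_{ij}}\,G^\ell_{ij}$.
- In (1), the update direction for $W^\ell$ is $S\odot\delta^\ell(h^{\ell-1})^\top$.
- The output is the vector $f=S(a\odot h^L)$. The vector $r$ is computed coordinatewise, and $ra$ and $rh^L$ become $r\odot a$ and $r\odot h^L$.

The vectors $f$ and $r$ are constant on each half. At $s=0$ this is the usual run of width $N$. At $s=1$ it consists of two independent runs of width $n$, and its kernel is the average of theirs. Let $\Omega$ be the convex set of seeds defined by the same inequalities as $\Omega_N$. All bounds below are uniform in $s$.

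**Sources.** Call a product $W^\ell v$ *forward* and a product $(W^\ell)^\top v$ *backward*. Index all such products, in the training and probe passes, by $m$, and let $v_m$ be the vector being multiplied. We add an auxiliary vector $\xi_m$, called a source, to the result of each product. We also add a source that is constant on each half to each $f$, and include these sources in the index set.

Let $D_m$ be the derivative in $\xi_m$, and let $D_0$ be the derivative in $\theta_0$. All derivatives are evaluated at $\xi=0$. Parameters carry the Euclidean norm

$$|\theta|^2=\|U\|_F^2+N\sum_\ell\|W^\ell\|_F^2+|a|^2,$$

for which the map $G\mapsto\theta_0$ is $\sqrt2$-Lipschitz.

**A norm for second derivatives.** View a bilinear map $\mathcal B$ between Euclidean spaces as a trilinear form. Insert a unit vector in any one of its three slots, and compose the other two with linear contractions from $\mathbb R^N$. This gives an $N\times N$ matrix. Let $[\mathcal B]$ be the supremum of its Frobenius norm over all these choices. The definition gives three facts.

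1. We have $\|\mathcal B\|\le[\mathcal B]\le\sqrt N\|\mathcal B\|$.
2. Composing any slot with a linear map $A$ multiplies $[\mathcal B]$ by at most $\|A\|$.
3. The map $(u,v)\mapsto b\odot u\odot v$ has $[\mathcal B]\le\max_i|b_i|$.

For a quantity $o$ computed in the run, define

$$|o|_{(1)}=\sum_m\sup_\Omega\|D_mo\|,\qquad|o|_{(2)}=\sum_{m,m'}\sup_\Omega\,[D_mD_{m'}o],$$

where the sums include the index $0$.

**Lemma 1.** *Let $o$ be one of the vectors $z,h,f,r,g,\delta$ of any pass, or a readout $a_t$. On $\Omega$ we have $|o|\le\Lambda\sqrt N$ and $\|W_t^\ell\|\le\Lambda$. Moreover, $|o|_{(1)}+|o|_{(2)}\le\Lambda$. In particular, $o$ is $\Lambda$-Lipschitz in the seed on $\Omega$.*

*Proof.* Clipping gives $|\delta|\le\Lambda\sqrt N$. Hence $|U_tx|\le\Lambda\sqrt N$ for each input, and $|h^1|\le\Lambda\sqrt N$. If $|h^{\ell-1}|\le\Lambda\sqrt N$ in every pass, then

$$\|W_t^\ell-W_0^\ell\|_F\le\sum_\beta w_\beta\tfrac2N|\delta_\beta^\ell||h_\beta^{\ell-1}|\le\Lambda,$$

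which bounds $z^\ell$ and $h^\ell$. Induction on $\ell$ covers all layers. Next, $\max_i|r_i|\le\Lambda(1+|a_t|/\sqrt N)$, so $|a_{t+1}|\le|a_t|+\eta_t\Lambda(\sqrt N+|a_t|)$. By (4), $|a_t|\le\Lambda\sqrt N$. The bounds on $f$, $r$ and $g$ follow.

A pass, including its update direction, consists of $O(L)$ operations $\Phi$ of three kinds.

- The linear maps $U\mapsto Ux$ and $\delta\mapsto\delta x^\top$, which have norm at most one.
- The coordinatewise maps $\sigma(z)$, $\sigma'(z)\phi(g)$ and $r(f,y)$. Their first and second derivatives are bounded by $\Lambda$, so fact 3 gives $[D^2\Phi]\le\Lambda$.
- The bilinear maps $Wh$, $W^\top\delta$, $S\odot\delta h^\top$, $S(a\odot h)$, $r\odot a$ and $r\odot h$. Each has norm at most $2/\sqrt N$, where the last two use that $r$ is constant on each half. Fact 1 gives $[D^2\Phi]\le2$.

In all cases the bounds already proved give $\|D\Phi\|\le\Lambda$ along the run. By the chain rule and fact 2,

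$$|\Phi(o)|_{(1)}\le\Lambda|o|_{(1)},\qquad|\Phi(o)|_{(2)}\le\Lambda\big(|o|_{(2)}+|o|_{(1)}^2\big).$$

Adding a source increases $|\cdot|_{(1)}$ by at most one. Since the weights in step $t$ sum to $\eta_t$,

$$|\theta_{t+1}|_{(1)}\le|\theta_t|_{(1)}+\eta_t\Lambda(1+|\theta_t|_{(1)}),$$

$$|\theta_{t+1}|_{(2)}\le|\theta_t|_{(2)}+\eta_t\Lambda\big(|\theta_t|_{(2)}+(1+|\theta_t|_{(1)})^2\big).$$

Start from $|\theta_0|_{(1)}=1$ and $|\theta_0|_{(2)}=0$, and apply (4) to each recursion in turn. This bounds both quantities for $\theta_t$, and hence for every $o$. The Lipschitz bound follows because $\Omega$ is convex. ∎

At $s=0$ the proof does not use the two halves, so it applies at every width. This proves the first claim of Proposition 4.

### A.2 The drift along the interpolation

Write $\partial_{ij}^\ell$ for the derivative in $(W_0^\ell)_{ij}$, and $\partial_s$ for the derivative in $s$ at fixed $\theta_0$. For an array $F_{ij}$, let $\langle\!\langle F\rangle\!\rangle=\frac1N\sum_{i,j}\varepsilon_i\varepsilon_jF_{ij}$. Define

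$$\mathcal L=\partial_s+\tfrac12\sum_\ell\langle\!\langle(\partial_{ij}^\ell)^2\rangle\!\rangle,\qquad R_{\mu\nu}=\frac1N\sum_\ell\langle\!\langle\,\langle\partial_{ij}^\ell h_\mu,\partial_{ij}^\ell h_\nu\rangle\,\rangle\!\rangle .$$

**Lemma 2.** *For all probes, $\mathbb E[1_\Omega|\mathcal Lh_\mu|^2]\le\Lambda$ and $\mathbb E[1_\Omega|R_{\mu\nu}|]\le\Lambda/N$.*

*Proof.* Write $\|F\|_{L^2}=(\mathbb E[1_\Omega|F|^2])^{1/2}$. All suprema are over $\Omega$.

*Odd quantities are small.* Exchanging the two halves of every layer preserves $S$, $\Omega$ and the law of the seed. A scalar that changes sign under this exchange has mean zero on $\Omega$. By the Poincaré inequality, its $L^2$ norm is at most its Lipschitz constant in the seed.

We apply this to $\kappa(o,o')=\frac1N\langle\varepsilon,o\odot o'\rangle$, and to $\operatorname{tr}_\varepsilon J=\sum_i\varepsilon_iJ_{ii}$ for Jacobians $J$ with respect to product sources. Lemma 1 and the inequality $|\operatorname{tr}_\varepsilon J|\le\sqrt N\|J\|_F$ give

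$$\|\kappa(o,o')\|_{L^2}\le\Lambda/\sqrt N,\qquad\|\operatorname{tr}_\varepsilon D_mo\|_{L^2}\le\sqrt{2N}\sup[D_0D_mo].\tag{5}$$

In the same way, $H_{mm'}=(D_mh_\mu)^\top D_{m'}h_\nu$ satisfies

$$\|\operatorname{tr}_\varepsilon H_{mm'}\|_{L^2}\le\sqrt{2N}\Big(\sup[D_0D_mh_\mu]\sup\|D_{m'}h_\nu\|+\sup\|D_mh_\mu\|\sup[D_0D_{m'}h_\nu]\Big).\tag{6}$$

*The derivative in $s$.* Since $\partial_sS=\varepsilon\varepsilon^\top/N$, changing $s$ acts to first order like a set of sources $\zeta_m$. At an output, $\zeta_m=\kappa(a,h^L)\varepsilon$. At a forward product with $W_t^\ell$,

$$\zeta_m=-\sum_{\beta\text{ before step }t}w_\beta\,\kappa(h_\beta^{\ell-1},v_m)\ \varepsilon\odot\delta_\beta^\ell .$$

At a backward product, $h_\beta^{\ell-1}$ and $\delta_\beta^\ell$ change places. By (5), $\|\zeta_m\|_{L^2}\le\Lambda$. Therefore $\partial_sh_\mu=\sum_mD_mh_\mu[\zeta_m]$ has $L^2$ norm at most $\Lambda|h_\mu|_{(1)}\le\Lambda$.

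*Derivatives in a weight.* Fix $\ell$, and let $m,m'$ range over the products involving $W^\ell$. Let $E_m=e_ie_j^\top$ for a forward product and $E_m=e_je_i^\top$ for a backward one.

The updates are additive, and they depend on $W^\ell$ only through these products. So adding $u\,e_ie_j^\top$ to $W_0^\ell$ has the same effect on every vector as the sources $\xi_m(u)=uE_mv_m(u)$, where $v_m(u)$ is computed in the perturbed run. At $u=0$,

$$\xi_m'=E_mv_m,\qquad\xi_m''=2\sum_{m'}E_m(D_{m'}v_m)\xi_{m'}' .$$

The chain rule gives

$$\partial_{ij}^\ell h_\mu=\sum_mD_mh_\mu[\xi_m'],\qquad(\partial_{ij}^\ell)^2h_\mu=\sum_{m,m'}D_mD_{m'}h_\mu[\xi_m',\xi_{m'}']+\sum_mD_mh_\mu[\xi_m''].\tag{7}$$

Call $m$ and $m'$ *parallel* if both are forward or both are backward, and *opposite* otherwise. For any bilinear map $\mathcal B$ and matrix $J$, summing over $i$ and $j$ gives

$$\langle\!\langle\mathcal B[\xi_m',\xi_{m'}']\rangle\!\rangle=\begin{cases}\kappa(v_m,v_{m'})\sum_i\varepsilon_i\mathcal B[e_i,e_i]&\text{if parallel},\\[2pt]\frac1N\mathcal B[\varepsilon\odot v_{m'},\varepsilon\odot v_m]&\text{if opposite},\end{cases}\tag{8}$$

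$$\langle\!\langle E_mJ\xi_{m'}'\rangle\!\rangle=\begin{cases}\frac1N\,\varepsilon\odot J^\top(\varepsilon\odot v_{m'})&\text{if parallel},\\[2pt]\frac1N(\operatorname{tr}_\varepsilon J)\ \varepsilon\odot v_{m'}&\text{if opposite}.\end{cases}\tag{9}$$

*The first claim.* Take $\mathcal B=D_mD_{m'}h_\mu$. Pairing with a unit vector shows that $|\sum_i\varepsilon_i\mathcal B[e_i,e_i]|\le\sqrt N[\mathcal B]$. By (5) and $|v_m|\le\Lambda\sqrt N$, both cases of (8) have $L^2$ norm at most $\Lambda\sup[\mathcal B]$. The sum over $m,m'$ is at most $\Lambda|h_\mu|_{(2)}\le\Lambda$.

Next take $J=D_{m'}v_m$. By (5), both cases of (9) have $L^2$ norm at most $\Lambda(\sup\|J\|+\sup[D_0D_{m'}v_m])$. Summing over $m'$ gives $\|\langle\!\langle\xi_m''\rangle\!\rangle\|_{L^2}\le\Lambda$. The last sum in (7) therefore contributes at most $\Lambda|h_\mu|_{(1)}\le\Lambda$. Together with the bound on $\partial_sh_\mu$, this proves the first claim.

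*The second claim.* Use (8) with $\mathcal B[u,v]=u^\top H_{mm'}v$. An opposite pair contributes at most $\Lambda\sup\|D_mh_\mu\|\sup\|D_{m'}h_\nu\|$. A parallel pair contributes $\kappa(v_m,v_{m'})\operatorname{tr}_\varepsilon H_{mm'}$. By (5), (6) and Cauchy–Schwarz, its $L^1$ norm on $\Omega$ is at most $\Lambda$ times the expression in parentheses in (6). By Lemma 1, all these contributions sum to at most $\Lambda$. Dividing by $N$ finishes the proof. ∎

### A.3 From the drift to the Procrustes distance

Write $\|A\|_{\rm av}=\frac1M\sum_{\mu,\nu}|A_{\mu\nu}|$. By Cauchy–Schwarz, $\|A\|_{\rm av}\le\|A\|_F$.

**Lemma 3.** *Let $K(s)$ be a path of positive semidefinite matrices that is continuous on $[0,1]$ and continuously differentiable on $[0,1)$. Suppose that for some $\omega>0$ and every symmetric $A$,*

$$|\operatorname{Tr}AK'(s)|\le\omega\,(\operatorname{Tr}A^2K(s))^{1/2}+\omega^2\|A\|_{\rm av}.\tag{10}$$

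*Put $\omega_k=\omega\sqrt{k+1}$. Then*

$$|\mathcal R(K(0))-\mathcal R(K(1))|\le2\omega_k,\qquad\mathcal P(\Pi K(0)\Pi,\Pi K(1)\Pi)\le4\omega_k .$$

*Proof.* Suppose that $0\preceq A\preceq I$ and $\|A\|_{\rm av}\le k+1$. Then $\psi(s)=\operatorname{Tr}AK(s)$ satisfies $|\psi'|\le\omega_k\sqrt\psi+\omega_k^2$. So $(\psi+\omega_k^2)^{1/2}$ is $\omega_k$-Lipschitz, and

$$\sqrt{\psi(s)}\le\sqrt{\psi(s')}+2\omega_k\quad\text{for all }s,s'.\tag{11}$$

The matrix $A=I-\Pi$ has $\|A\|_{\rm av}\le1+\sqrt k\le k+1$. This gives the first claim.

For the second, let $\Sigma=\Pi(K(1)+K(0))\Pi$ and $\Delta=\Pi(K(1)-K(0))\Pi$. We use the Lyapunov equation that underlies the Bures metric [4]. The matrix

$$A=2\int_0^\infty e^{-u\Sigma}\Delta e^{-u\Sigma}\,du\qquad\text{solves}\qquad A\Sigma+\Sigma A=2\Delta .$$

Since $-\Sigma\preceq\Delta\preceq\Sigma$, the integral converges and $-\Pi\preceq A\preceq\Pi$. So $A$ and $A^2$ both have Frobenius norm at most $\sqrt k$.

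Let $q=\operatorname{Tr}A\Delta=\operatorname{Tr}A^2\Sigma$. Then $\operatorname{Tr}A^2K(0)\le q$. Applying (11) to $A^2$ and then integrating (10) gives

$$q\le\omega_k(\sqrt q+2\omega_k)+\omega_k^2 .$$

Hence $\sqrt q\le2.4\,\omega_k$.

Finally, let $Y_\pm=(I\pm A/2)(\Sigma/2)^{1/2}$. Then

$$Y_\pm Y_\pm^\top=\tfrac12(\Sigma\pm\Delta)+\tfrac18A\Sigma A,\qquad\|Y_+-Y_-\|_F^2=q/2 .$$

The matrices $\frac12(\Sigma\pm\Delta)$ are the two kernels being compared. By (2) and the triangle inequality, their distance is at most $2\sqrt{q/8}+\sqrt{q/2}=\sqrt{2q}\le4\omega_k$. ∎

*Proof of Proposition 4.* We first build a smooth cutoff. Convolve the indicator of $\{\|W\|\le9\}$ with a product mollifier supported in $[-1/N,1/N]^{N\times N}$. The result $\chi_0$ takes values in $[0,1]$, equals one when $\|W\|\le8$, and vanishes when $\|W\|>10$. Its first and second partial derivatives are at most $CN^2$.

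Let $\chi$ be $\prod_\ell\chi_0(W_0^\ell)$ times the indicator of the conditions on $U_0$ and $a_0$ in $\Omega$. Then $0\le\chi\le1_\Omega$. Splitting $W_0^\ell$ into four blocks shows that $\mathbb E\|W_0^\ell\|\le6$. Gaussian concentration then gives $\mathbb P(\|W_0^\ell\|\ge8)\le e^{-N}$.

Let $K(s)=\mathbb E[\chi XX^\top]$, where $X$ is the representation of the interpolating network. The variance of $(W_0^\ell)_{ij}$ has derivative $\varepsilon_i\varepsilon_j/N$ in $s$. So for $s<1$, Gaussian integration by parts gives $K'(s)=\mathbb E\,\mathcal L(\chi XX^\top)$. By the product rule,

$$K'(s)=\mathbb E\big[\chi\big((\mathcal LX)X^\top+X(\mathcal LX)^\top\big)\big]+\tfrac1M\big(\mathbb E[\chi R]+Z\big),$$

where $Z$ collects the terms in which $\chi$ is differentiated. These terms vanish unless the seed is in $\Omega$ and some $\|W_0^\ell\|\ge8$. By Lemma 1, $|Z_{\mu\nu}|\le\Lambda N^3e^{-N}\le\Lambda/N$.

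Lemma 2 gives $\mathbb E[\chi\|\mathcal LX\|_F^2]\le\Lambda/N$ and $|\mathbb E[\chi R_{\mu\nu}]|\le\Lambda/N$. Also, $\mathbb E[\chi\|AX\|_F^2]=\operatorname{Tr}A^2K(s)$. Cauchy–Schwarz now yields (10) with $\omega=\Lambda/\sqrt N$, so Lemma 3 applies.

It remains to compare the endpoints with $\bar K_{2n}$ and $\bar K_n$. At $s=0$, we replace the weight $\chi$ by $1_{\Omega_N}/\mathbb P(\Omega_N)$. At $s=1$, we replace it, for each of the two runs, by that run's $1_{\Omega_n}/\mathbb P(\Omega_n)$. All these weights are within $Ce^{-n}$ of one in $L^1$. By Lemma 1, the relevant kernel has trace at most $\Lambda$ wherever either weight is nonzero. Hence

$$\|K(0)-\bar K_{2n}\|_*+\|K(1)-\bar K_n\|_*\le\Lambda e^{-n},$$

and (2) completes the proof. ∎

### A.4 Removing the clipping

*Proof of Proposition 5.* Order the $LT$ pairs (step, layer) as they occur in the backward passes. We choose their clipping levels $B_1\le B_2\le\cdots$ recursively, starting from $B_0=1$.

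A vector $\tilde g$ that is clipped at stage $j$ does not depend on $B_j$ or on later levels. We may therefore apply Lemma 1 to it with $B=B_{j-1}$. At every width $N\ge n$, it is $\Lambda_j$-Lipschitz on $\Omega_N$ and satisfies $|\tilde g|\le\Lambda_j\sqrt N$, where $\Lambda_j=CB_{j-1}^C\ge B_{j-1}$.

Its coordinates are exchangeable, so $|\mathbb E_*\tilde g_i|\le\Lambda_j$. Concentration gives

$$\mathbb P_*\big(|\tilde g_i|>\Lambda_j(1+u)\big)\le2e^{-u^2/2}.$$

Set $B_j=\Lambda_j(1+\log n)$. Since $|u-\phi(u)|\le(|u|-B_j)_+$, integrating the tail gives

$$\tfrac1N\mathbb E_*|\tilde g-\phi(\tilde g)|^2\le4\Lambda_j^2e^{-(\log n)^2/2}.\tag{12}$$

After $LT$ stages, the largest level is $B\le C(\log n)^C$.

We now compare the two runs on $\Omega_N$. By induction over the $T$ steps, the plain run has $\|W_t^\ell\|\le C$, and all its vectors have norm at most $C\sqrt N$. Between two runs obeying such bounds, or those of Lemma 1, every operation they share is $\Lambda$-Lipschitz. For the one operation that differs,

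$$\delta-\tilde\delta=\sigma'(z)\odot(g-\tilde g)+\big(\sigma'(z)-\sigma'(\tilde z)\big)\odot\phi(\tilde g)+\sigma'(z)\odot\big(\tilde g-\phi(\tilde g)\big).$$

Thus $|\delta-\tilde\delta|\le C|g-\tilde g|+CB|z-\tilde z|+C|\tilde g-\phi(\tilde g)|$, and

$$|\theta_{t+1}-\tilde\theta_{t+1}|\le(1+\eta_t\Lambda)|\theta_t-\tilde\theta_t|+\Lambda\sum_{\beta\text{ in step }t}w_\beta\sum_\ell|\tilde g_\beta^\ell-\phi(\tilde g_\beta^\ell)|.$$

Also, $\|X-\tilde X\|_F\le\Lambda|\theta_T-\tilde\theta_T|/\sqrt N$. By (4), (12) and Minkowski's inequality,

$$\mathbb E_*\|X-\tilde X\|_F^2\le C(\log n)^Ce^{-(\log n)^2/2}.$$

This is at most $C/n$ after enlarging $C$. ∎

**Independent minibatches.** Fix the seed of a clipped run, and replace one example $\beta$. The next parameter vector moves by at most $\Lambda w_\beta\sqrt n$. Each later step expands this difference by a factor of at most $1+\eta_t\Lambda$, so $\tilde X$ moves by at most $\Lambda w_\beta$ in Frobenius norm. By the Efron–Stein inequality, resampling all examples moves $\tilde X$ by at most $\Lambda\sum_\beta w_\beta^2$ in mean square. Proposition 5 transfers this to plain SGD at an additional cost $C/n$. Changing first the examples and then the seed, and using Corollary 1, gives the bound stated in Section 3.

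### A.5 Lower bound

*Proof of Proposition 2.* Choose $\sigma\in C^3$ with bounded derivatives such that $0\le\sigma\le1$ and $\sigma(z)=(z-1)_+^4$ for $z\le3/2$. Put $\gamma=1/\log n$ and $q=k/(n\log n)$. Define $b$ by $\mathbb P(\mathcal N(0,1)>b)=q$. For large $n$ we have $1\le b\le2\sqrt{\log n}$, and the Gaussian density $p$ satisfies $q\le p(b)\le2bq$.

Take orthonormal vectors $e_0,\dots,e_k$ orthogonal to all training inputs. The $M=k$ probes are

$$x_\mu=\big(\sqrt{1-\gamma^2}\,e_0+\gamma e_\mu\big)/b .$$

Training does not change $Ux_\mu$. So the first-layer neurons respond independently to the probes, and $\mathbb EK_n=K_\infty$. A neuron has preactivations $z_\mu=(\sqrt{1-\gamma^2}\,u_0+\gamma u_\mu)/b$, where $u_0,\dots,u_k$ are independent standard Gaussians.

*The spectrum.* Let $m_2=\mathbb E\sigma(z_1)^2$ and $v=\mathbb E\operatorname{Var}(\sigma(z_1)\mid u_0)$, so that $v\le m_2\le q$. Then

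$$K_\infty=\tfrac1k\big((m_2-v)\mathbf 1\mathbf 1^\top+vI\big).$$

Hence $v/k\le\lambda_1\le q\le1$, and $\lambda_j=v/k\le1/n$ for $2\le j\le k$.

To bound $v$ from below, consider the event $\sqrt{1-\gamma^2}\,u_0\in[b+2\gamma,b+3\gamma]$. Since $\gamma b\to0$, it has probability at least $c\gamma p(b)\ge c\gamma q$. On this event, $\sigma(z_1)=0$ when $u_1\le-3$, and $\sigma(z_1)\ge(2\gamma/b)^4$ when $u_1\in[0,1]$. Therefore

$$v\ge c\,\gamma q\,(\gamma/b)^8\ge\frac{c'k}{n(\log n)^{14}} .$$

*The rank.* A neuron responds to some probe only if $\max_{\mu\ge1}u_\mu>3\sqrt{\log n}$ or $u_0>b-3/\sqrt{\log n}$. The first event has probability at most $kn^{-9/2}$. The second has probability at most

$$q+3e^6p(b)/\sqrt{\log n}\le Cq .$$

So for large $n$, the expected number of responding neurons is at most $k/2$. This also bounds $\mathbb E\operatorname{rank}K_n$. By the Eckart–Young theorem,

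$$\mathbb E\,\mathcal P(K_n,K_\infty)^2\ge\frac vk\,\big(k-\mathbb E\operatorname{rank}K_n\big)\ge\frac v2 .$$

For an independent run, $\mathbb EK_n'=K_\infty$, and convexity gives $\mathbb E\mathcal P(K_n,K_n')^2\ge\mathbb E\mathcal P(K_n,K_\infty)^2$. Both squared distances are at most two. Conditioning on $\Omega_n$ therefore changes their expectations by $O(e^{-n})$, which is negligible. ∎
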